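# THE MINIMUM PROHOROV DISTANCE ESTIMATOR IS NOT ROOT-$n$ CONSISTENT AT THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

The minimum Prohorov distance estimator is studied when the model is exactly true. At $N(\theta,1)$ its error, multiplied by $(2n)^{1/2}(\log n)^{-1/4}$, converges to a nondegenerate law on $(-1,1)$. At the Cauchy model the error is of order $n^{-1/3}$. Both facts follow from a limit theorem for symmetric unimodal location families with a positive continuous density and a regularly varying density-quantile function. In these families a vanishing fraction of extreme observations determines the estimate. If ties are broken lexicographically, root-$n$ consistency fails at almost every parameter value in every regular family whose densities are continuous and positive on an unbounded interval and zero elsewhere.

## 1. Introduction.

A minimum distance (MD) estimator is generally expected to behave well at least when its model is correct. Donoho and Liu (1988b) start from this expectation and exhibit distributions near $N(\theta,1)$ at which several MD estimators break down. The minimum Prohorov distance estimator, for one, can oscillate forever. This paper asks what that estimator does at $N(\theta,1)$ itself. We show that its asymptotic efficiency is zero, we find its exact rate and limit law, and we trace the trouble to the unbounded support of the model.

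Existing theory does not decide the question. The limit theorems of Rao, Schuster and Littell (1975), Bolthausen (1977) and Pollard (1980) concern norms in which the empirical distribution converges at rate $n^{-1/2}$. General consistency arguments, as in Section 6 of Donoho and Liu (1988a), give upper bounds on the error. The closest earlier work is that of Kersting (1978), from which it is known that the Prohorov distance between the empirical and true distributions can tend to zero more slowly than $n^{-1/2}$.

A slow distance need not give a slow estimator, however. Beran's (1977) minimum Hellinger distance estimator is efficient, although the density estimate behind it converges slowly. We know of no earlier limit law for the minimum Prohorov estimator, and of no proof that it can miss the root-$n$ rate at the model. The facts that we need about the distance itself (Lemmas 4.1 and 4.6) are proved for completeness, and we claim no novelty for them.

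*Some notation.* The observations are i.i.d. from a member of a family $\{P_\theta\}$ on the line, with densities $f_\theta$ and distribution functions $F_\theta$. The empirical measure is $P_n$ and its distribution function is $F_n$. With $A^\delta$ the closed $\delta$-neighborhood of $A$, the Prohorov distance is
$$\mu(P,Q)=\inf\{\delta>0: P(A)\le Q(A^\delta)+\delta\text{ for all Borel }A\}.$$
The estimate $\hat\theta_n$ is a measurably chosen solution of
$$\mu(P_n,P_{\hat\theta_n})=\min_\theta\mu(P_n,P_\theta)=:\hat\delta_n.\tag{1.1}$$
We abbreviate "with probability tending to one" to w.h.p.

For functions $p\le q$ on a set $S\subset\mathbb R$, put
$$\Gamma(p,q;S)=\sup\sum_{i=1}^k\{p(b_i)-q(a_i)\},\tag{1.2}$$
the supremum being over $k\ge0$ and all *systems* $a_1\le b_1\le a_2\le\dots\le b_k$ in $S$. We call $p(b)-q(a)$ the *value* of the pair $(a,b)$. When $q-p$ is constant, $\Gamma$ is the upward truncated variation studied by Łochowski and Miłoś (2013).

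## 2. Pathologies at the model.

*Loss of the root-$n$ rate.* Let $\Theta\subset\mathbb R^d$ be a closed, possibly unbounded, rectangle. Call the family *regular* if $\theta\mapsto P_\theta$ is weakly continuous, is differentiable in quadratic mean at interior points, and gives (1.1) a nonempty compact set of solutions for every sample. The last condition holds for compact $\Theta$ and for location families.

**THEOREM 1.** *Let the family be regular, and let each $f_\theta$ be continuous and positive on an unbounded open interval and zero elsewhere. Let $\hat\theta_n$ be the lexicographically first solution of* (1.1). *Then for every $R$ and every compact $B$ in the interior of $\Theta$,*
$$\int_B P_\theta\{\sqrt n\,|\hat\theta_n-\theta|\le R\}\,d\theta\to0 .$$
*Hence $\hat\theta_n$ fails to be root-$n$ consistent at almost every $\theta$. In a location family, $\sqrt n\,|\hat\theta_n-\theta|\to\infty$ in probability at every $\theta$.*

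Proofs are collected in Section 4. In this generality some convention about ties is needed, since a rule for choosing among many solutions could bring in an unrelated estimator. The remaining theorems need no such convention.

*The exact rate and the limit law.* Now let $F_\theta=F(\cdot-\theta)$, and write $P=P_0$ and $f=f_0$. We describe the tails through the density-quantile function, as in Parzen (1979).

**(R)** *The density $f$ is continuous, positive, even and nonincreasing on $[0,\infty)$, and $g(u)=f(F^{-1}(u))$ is regularly varying at $0$ with index $\gamma$.*

Necessarily $\gamma\ge1$, because $\int_0^{1/2}du/g(u)=\infty$. The normal, logistic and Laplace laws have $\gamma=1$. Student's $t_\nu$ has $\gamma=1+1/\nu$.

Let $W$ be a two-sided standard Brownian motion. For $t\ne0$ put $Z(t)=W(1/t)$, $w(t)=|t|^{-\gamma}$ and
$$p_\tau=Z-(1-\tau)w,\qquad q_\tau=Z+(1+\tau)w .$$
For $|\tau|<1$ and $m\geq1$ define
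$$V_m(\tau)=\Gamma(p_\tau,q_\tau;\{0<|t|\le m\}),\qquad V(\tau)=\lim_{m\to\infty}\{V_m(\tau)-V_m(0)\}.$$
Lemma 4.5 shows that almost surely $V$ exists, is convex and has a unique minimizer $T_\gamma$.

**THEOREM 2.** *Assume* (R) *and put $\delta_n=E_\theta\,\mu(P_n,P_\theta)$. Then $\sqrt n\,\delta_n\to\infty$ and $\hat\delta_n/\delta_n\to1$ in probability. For every choice of solution to* (1.1),
$$(\hat\theta_n-\theta)/\delta_n\to_D T_\gamma .$$
*The law of $T_\gamma$ is symmetric and is equivalent to Lebesgue measure on $(-1,1)$.*

**THEOREM 3.** *At the $N(\theta,1)$ model,*
$$\frac{\sqrt{2n}}{(\log n)^{1/4}}\,(\hat\theta_n-\theta)\to_D T_1 .$$
*At the standard logistic and Laplace models, $2(n/\log n)^{1/2}(\hat\theta_n-\theta)\to_DT_1$. At the $t_\nu$ model, Theorem 2 holds with $\delta_n\asymp n^{-\nu/(2\nu+1)}$. In particular, the error at the Cauchy model is of exact order $n^{-1/3}$.*

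*Dependence on the extremes.* Under (R), for large $n$, choose $u_n\in(0,\frac12)$ to solve
$$\delta_n\,g(u_n)=(u_n/n)^{1/2}=:s_n.\tag{2.1}$$
Since $g(u)/\sqrt u$ is continuous and positive and tends to $0$ with $u$, a solution exists and $u_n\to0$. By Theorem 3, $u_n\sim2/\{(\log n)^{1/2}\log\log n\}$ for the normal, and $u_n\asymp n^{-1/9}$ for the Cauchy.

**THEOREM 4.** *Assume* (R), *let $k_n\to\infty$ with $k_nu_n<\frac12$, and put $C_n=\{x:k_nu_n\le F_\theta(x)\le1-k_nu_n\}$. Replace every observation in $C_n$ by a fresh draw from $P_\theta(\cdot\mid C_n)$. Then w.h.p. the set of solutions of* (1.1) *is exactly unchanged.*

There is a simple heuristic picture behind these results. Surround the graph of $F_n-F_\theta$ by a corridor of width about $2\delta f_\theta(x)$. The Prohorov distance is the $\delta$ at which a path confined to the corridor is forced to climb a total of $\delta$. The corridor is narrow in the tails, and long tails force so much climbing that $\delta$ must be much larger than $n^{-1/2}$.

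The central part of the corridor is then so wide that the path never meets its walls, and the central data play no role. The far tails fix the size of $\delta$, but they hardly respond to $\theta$. The estimate is decided in between, near the quantiles $u_n$ and $1-u_n$, where the width of the corridor matches the noise.

*Interpretation.* Under (R), an estimator chosen for its robustness is governed by the outlying observations. The ratio $(\hat\theta_n-\theta)/\hat\delta_n$ has a limit law which depends only on $\gamma$. The interval $\hat\theta_n\pm\lambda\hat\delta_n$ has coverage tending to one exactly when $\lambda\ge1$. The loss of efficiency sets in very slowly at the normal, but it is polynomial at every Student model. We have no closed form for the law of $T_\gamma$.

## 3. Bounded support.

When the tails are absent the usual rate returns. This is to be expected from the general consistency arguments, and we record it to complete the picture.

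**THEOREM 5.** *In a location family, let $f$ be continuous, even and nonincreasing on $[0,\infty)$, with bounded support. Then every solution of* (1.1) *is root-$n$ consistent.*

Theorems 1 and 5 give a dichotomy. For a symmetric unimodal density with finite Fisher information, the smallest minimum Prohorov estimate of location is root-$n$ consistent if and only if the support is bounded.

## 4. Proofs.

We begin with some facts used throughout. Splitting the one pair that may straddle a point $z\in S$ shows that
$$0\le\Gamma(p,q;S)-\Gamma(p,q;S\cap(-\infty,z])-\Gamma(p,q;S\cap[z,\infty))\le q(z)-p(z).\tag{4.1}$$
For $\delta>0$ put
$$p(x)=F_n(x)-F_\theta(x+\delta),\qquad q(x)=F_n(x)-F_\theta(x-\delta).$$
Let $D_n(\theta,\delta;S)=\Gamma(p,q;S)$ and $D_n(\theta,\delta)=D_n(\theta,\delta;\mathbb R)$. The pair $(a,b)$ has value $P_n(a,b]-P_\theta[a-\delta,b+\delta]$, and
$$D_n(\theta,\delta)=\sup_A\{P_n(A)-P_\theta(A^\delta)\}.\tag{4.2}$$
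For "$\le$", take $A=\bigcup(a_i,b_i]$. For "$\ge$", it suffices to consider subsets $A$ of the sample. Each component of $A^\delta$ is then of the form $[x-\delta,y+\delta]$, and we take $b=y$ and let $a\uparrow x$.

By (4.2), $D_n(\theta,\cdot)$ is continuous and nonincreasing, and $\mu(P_n,P_\theta)$ is the unique root of $D_n(\theta,\delta)=\delta$. Thus $D_n(\theta,\hat\delta_n)\ge\hat\delta_n$ for all $\theta$, with equality at $\hat\theta_n$. In other words,
$$\hat\theta_n\text{ minimizes }D_n(\cdot,\hat\delta_n).\tag{4.3}$$

Changing one observation changes $D_n(\theta,\delta;S)$ and $\mu(P_n,P_\theta)$ by at most $1/n$. By the Efron–Stein inequality, both have variance at most $1/n$. Finally, with $P$ the true law, we write
$$\kappa_n=\sup_{a\le b}|(P_n-P)(a,b]|=O_P(n^{-1/2}).$$

**PROOF OF THEOREM 1.** Use the maximum norm, and let $r_n(\theta)$ be the probability in the statement. Fix $K>0$ and an interior point $\theta_0$. Put $P=P_{\theta_0}$ and $f=f_{\theta_0}$. Let $\tilde\theta_n$ be the lexicographically first minimizer of $\mu(P_n,P_\theta)$ over
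$$\Theta_n=\{\theta:\sqrt n\,|\theta-\theta_0|\le K+R\}.$$
Then $\tilde\theta_n=\hat\theta_n$ whenever $\hat\theta_n\in\Theta_n$.

Take a compact interval $C\subset\{f>0\}$ with $P(C)\ge\frac12$. Form a second sample by replacing each observation in $C$ with an independent draw from $P(\cdot\mid C)$. Primes will refer to this sample. Under $\theta_0$ both samples are i.i.d. $P$.

By Lemma 4.1 there are constants $\varepsilon_n\to0$, with $\sqrt n\,\varepsilon_n\to\infty$, such that $\mu(P_n,P)>2\varepsilon_n$ w.h.p. The variation distance from $P_\theta$ to $P$ is $O(n^{-1/2})$ uniformly on $\Theta_n$. So w.h.p. $\mu(P_n,P_\theta)>\varepsilon_n$ throughout $\Theta_n$. For $\theta\in\Theta_n$, $\delta\ge\varepsilon_n$ and large $n$, a pair with an endpoint in $C$ has value at most
$$\kappa_n+O(n^{-1/2})-\tfrac12\varepsilon_n\min_Cf,$$
which is negative w.h.p. Such pairs can be discarded.

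The same holds for the second sample, and $F_n'=F_n$ off $C$. Hence w.h.p. $\mu(P_n,P_\theta)=\mu(P_n',P_\theta)$ throughout $\Theta_n$, so that $\tilde\theta_n=\tilde\theta_n'$. By contiguity this also holds w.h.p. under $\theta_n=\theta_0+t/\sqrt n$, for each fixed $t$.

Under $\theta_n$ the second sample is i.i.d. with a density $f^*$ equal to $f_{\theta_n}$ off $C$ and to $fP_{\theta_n}(C)/P(C)$ on $C$. Put $h_n=\int_{C^c}(\sqrt{f_{\theta_n}}-\sqrt f)^2$. By Cauchy–Schwarz on $C^c$, $|P_{\theta_n}(C)-P(C)|\le2\sqrt{h_n}$. Therefore
$$\int(\sqrt{f^*}-\sqrt f)^2=h_n+\{P_{\theta_n}(C)^{1/2}-P(C)^{1/2}\}^2\le9h_n .$$
The law of the second sample is thus within $3\sqrt{nh_n}$ of $P^n$ in variation. If $\dot\ell$ is the score at $\theta_0$, then $nh_n\to\frac14\int_{C^c}(t\cdot\dot\ell)^2dP$, which is as small as we please for large $C$. Since $\tilde\theta_n$ does not depend on $C$, the variation distance between its laws under $\theta_n$ and under $\theta_0$ tends to zero.

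For $|t|\le K$ it follows that
$$r_n(\theta_0+t/\sqrt n)\le P_{\theta_0}\{|\sqrt n(\tilde\theta_n-\theta_0)-t|\le R\}+o(1).$$
By bounded convergence and Fubini's theorem,
$$\limsup_n\int_{|t|\le K}r_n(\theta_0+t/\sqrt n)\,dt\le(2R)^d .$$
Now average over $\theta_0\in B$, as in the classical treatment of superefficiency [van der Vaart (1998), Chapter 8]. Translating $B$ by $t/\sqrt n$ changes $\int_Br_n$ by $o(1)$. Fatou's lemma therefore gives $\limsup\int_Br_n\le(R/K)^d\,\mathrm{vol}(B)$. Let $K\to\infty$.

By Fatou's lemma again, for almost every $\theta$ we have $\liminf r_n(\theta)=0$ for all integers $R$. In a location family $r_n$ is constant. These remarks give the last two assertions. □

**LEMMA 4.1.** *If the true law $P=P_{\theta_0}$ has a density $f$ which is continuous and positive on a half-line, then $\sqrt n\,\mu(P_n,P)\to\infty$ in probability.*

**PROOF.** After a reflection, choose $y_0$ so that $f$ is continuous and positive on $[y_0-1,\infty)$ and $P[y_0,\infty)\le\frac12$. Fix a small $\eta>0$. Define $y_j=y_{j-1}+l_j$, where $l_j>0$ solves $P[y_{j-1},y_j]=\eta l_j^2$. This is possible because $l^{-2}P[y,y+l]$ passes continuously from $\infty$ to $0$.

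We have $l_j\le\eta^{-1/2}$, and $f(z_j)=\eta l_j$ for some $z_j\in[y_{j-1},y_j]$. Since $f$ is locally bounded away from zero, $y_j\to\infty$. Let $k$ be the first index with $y_k-y_0\ge1/\eta$. Then $\sum_{j\le k}f(z_j)\le2$.

Put $I_j=(z_j,z_{j+1}]$. For $1<j<k$ we have $\sqrt\eta\,l_j\le P(I_{j-1})^{1/2}+P(I_j)^{1/2}$, and so
$$2\sum_{j<k}P(I_j)^{1/2}\ge\eta^{-1/2}-2 .$$
Let $\delta=K/\sqrt n$. Choosing those $I_j$ on which $P_n$ exceeds $P$ gives
$$D_n(\theta_0,\delta)\ge\sum_{j<k}\{(P_n-P)(I_j)\}^+-\sum_{j\le k}P[z_j-\delta,z_j+\delta].$$
By the central limit theorem,
$$\liminf\sqrt n\,ED_n(\theta_0,\delta)\ge\frac{\eta^{-1/2}-2}{4\sqrt\pi}-4K.$$
As $\eta$ is arbitrary, $\sqrt n\,ED_n(\theta_0,\delta)\to\infty$. The variance bound now shows that w.h.p. $D_n(\theta_0,\delta)>\delta$, that is, $\mu(P_n,P)>K/\sqrt n$. □

From here on the family is a location family and the true parameter is $0$.

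**PROOF OF THEOREM 2.** Lemma 4.1 gives $\sqrt n\,\delta_n\to\infty$. The variance bound then gives $\mu(P_n,P)/\delta_n\to1$ in probability. The assertions about the law of $T=T_\gamma$ are in Lemma 4.5.

*The minimum value.* Taking for $A$ the two half-lines ending at $0$, we find
$$F(|\hat\theta_n|-\hat\delta_n)\le\tfrac12+\kappa_n+\hat\delta_n.\tag{4.4}$$
Since $f(0)>0$ and $\hat\delta_n\le\mu(P_n,P)$, there is a constant $K_0\ge1$ with $|\hat\theta_n|\le K_0\delta_n$ w.h.p.

Let $\delta=(1-\varepsilon)\delta_n$ with $0<\varepsilon<1$, and fix $M>1$. W.h.p. $\kappa_n\le2\delta f(M+\delta)$, and then $D_n(0,\delta;[-M,M])=0$. Also w.h.p.
$$D_n(0,\delta)\ge\mu(P_n,P)\ge(1-\varepsilon/2)\delta_n.$$
Lemma 4.2, applied at $\theta$ and at $0$, shows that w.h.p., for all $|\theta|\le K_0\delta_n$,
$$D_n(\theta,\delta)\ge(1-\varepsilon/2)\delta_n-(8+2K_0)\delta_nf(M-1).$$
For large $M$ this exceeds $\delta$, so $\hat\delta_n>\delta$ w.h.p. Hence $\hat\delta_n/\delta_n\to1$. With $K=2K_0$, the ratio $\hat\tau_n=\hat\theta_n/\hat\delta_n$ lies in $[-K,K]$ w.h.p.

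*Rescaling.* For $|t|>2u_n$ put
$$x_n(t)=\operatorname{sgn}(t)\,F^{-1}(1-u_n/|t|),$$
an increasing function of $t$. Fix $0<r<1\le m$. Put $S=\{r\le|t|\le m\}$ and
$$H_n(\tau)=D_n(\tau\hat\delta_n,\hat\delta_n;x_n(S))/s_n,\qquad V_{m,r}(\tau)=\Gamma(p_\tau,q_\tau;S).$$
The function $V_{m,r}$ is convex on all of $\mathbb R$, being a supremum of affine functions.

By Lemma 4.3, $nu_n\to\infty$. When $u_n\to0$ and $nu_n\to\infty$, the two tails of the uniform empirical process, rescaled to windows of length $u_n$, converge jointly to independent Brownian motions, uniformly on compact sets [van der Vaart (1998), Theorem 19.28]. That is, $(F_n-F)(x_n(\cdot))/s_n\to_DZ$ uniformly on $S$. Take $\theta=\tau\hat\delta_n$ and $\delta=\hat\delta_n$ in the definitions of $p$ and $q$. Lemma 4.3 and (2.1) then give
$$(p\circ x_n,\ q\circ x_n)/s_n\to_D(p_\tau,q_\tau),\qquad\text{uniformly in }t\in S,\ |\tau|\le K.$$

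On $S$ we have $q_\tau-p_\tau\ge2m^{-\gamma}$. By uniform continuity there is a random $\rho>0$ such that pairs with $b-a<\rho$ have negative value. This holds for all $|\tau|\le K$, and for all functions sufficiently close to $(p_\tau,q_\tau)$. At most $2m/\rho$ pairs then matter in (1.2), so $\Gamma$ is continuous at $(p_\tau,q_\tau)$, uniformly in $\tau$. Hence
$$H_n\to_DV_{m,r}\quad\text{in }C[-K,K].\tag{4.5}$$

*The minimizer.* Fix $y\in(-1,1)$ and $\beta>0$. The function $V$ is strictly decreasing to the left of $T$. So there are $y'\in(y,1)$ and $\eta>0$ with
$$\Pr\{V(y)-V(y')>2\eta\}>\Pr\{T>y\}-\beta .$$
Choose $m$ with $(10+4K)m^{-\gamma}<\eta$, and put $J_n=[x_n(-m),x_n(m)]$. By Lemmas 4.5(i) and 4.4, we can choose $r$ so that each of the following has probability greater than $1-\beta$, the second for all large $n$:

(a) $V_m=V_{m,r}$ at $y$ and at $y'$;

(b) $D_n(y'\hat\delta_n,\hat\delta_n;J_n)=s_nH_n(y')$.

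If (a) holds and $V(y)-V(y')>2\eta$, then $V_{m,r}(y)-V_{m,r}(y')>\eta$ by Lemma 4.5(ii). Convexity gives $\min_{[-K,y]}V_{m,r}-V_{m,r}(y')>\eta$. This is an open condition, so (4.5) applies to it. Also $D_n(\tau\hat\delta_n,\hat\delta_n;J_n)\ge s_nH_n(\tau)$ for every $\tau$. Thus, for large $n$, with probability at least $\Pr\{T>y\}-4\beta$,
$$D_n(\tau\hat\delta_n,\hat\delta_n;J_n)-D_n(y'\hat\delta_n,\hat\delta_n;J_n)>\eta s_n\qquad\text{for all }\tau\in[-K,y].$$

By Lemmas 4.2 and 4.3, replacing $J_n$ by $\mathbb R$ changes the left side by at most $(10+4K)m^{-\gamma}s_n$, w.h.p. It therefore stays positive, and (4.3) excludes $\hat\tau_n\in[-K,y]$. Hence $\liminf\Pr\{\hat\tau_n>y\}\ge\Pr\{T>y\}$. The mirror argument gives $\liminf\Pr\{\hat\tau_n<y\}\ge\Pr\{T<y\}$. So $\hat\tau_n\to_DT$. □

**LEMMA 4.2.** *Assume* (R). *Put $\Xi_n=D_n(0,\delta;(-\infty,-M])+D_n(0,\delta;[M,\infty))$. If $M>\delta+|\theta|$, then*
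$$|D_n(\theta,\delta)-D_n(\theta,\delta;[-M,M])-\Xi_n|\le(4\delta+2|\theta|)\,f(M-\delta-|\theta|).$$

**PROOF.** Write $\bar f=f(M-\delta-|\theta|)$. By (4.1), cutting at $\pm M$ costs at most $4\delta\bar f$.

Consider a system in one of the tails. Merging consecutive pairs with $a_{i+1}-b_i\le2\delta$ cannot reduce its total value. So, for every $\theta$, we may keep only the systems whose intervals $[a_i-\delta,b_i+\delta]$ are disjoint. The total value of such a system has $\theta$-derivative
$$\sum_i\{f(b_i+\delta-\theta)-f(a_i-\delta-\theta)\}.$$
These are increments of a monotone function over disjoint intervals, so the sum is at most $\bar f$ in absolute value. The same bound holds at every parameter between $0$ and $\theta$. Each tail term thus differs from its value at $0$ by at most $|\theta|\bar f$. □

We use two standard facts about regular variation [Bingham, Goldie and Teugels (1987), Theorems 1.5.2 and 1.5.6]. First, $g(\lambda u)/g(u)\to\lambda^\gamma$ as $u\to0$, locally uniformly in $\lambda>0$. Second, because $\gamma>\frac34$, Potter's bound gives a constant $c>0$ such that
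$$g(\lambda u)\ge c\lambda^{3/4}g(u)\qquad\text{for }\lambda\ge\tfrac12\text{ and }u,\lambda u\in(0,\tfrac12].\tag{4.6}$$

**LEMMA 4.3.** *Under* (R), *$nu_n\to\infty$. For every constant $K$,*
$$f(x_n(t)+y)/g(u_n)\to w(t),$$
*uniformly for $|y|\le K\delta_n$ and for $t$ in compact subsets of $\mathbb R\setminus\{0\}$.*

**PROOF.** For small $u$ we have $g(u)\ge u^{\gamma+1}$. So $|F^{-1}(u)|=O(u^{-\gamma})$ and $F(-L)=O(L^{-1/\gamma})$.

We bound $\delta_n$ by a partition argument, as in Dudley (1969). Let $L=n^{1/4}$, and divide $[-L,L]$ into $k\le2\sqrt n+1$ cells of length at most $h=n^{-1/4}$. For any $A$,
$$P_n(A)\le P(A^h)+\sum_{\text{cells }I}|(P_n-P)(I)|+P_n\{|x|>L\}.$$
Hence $\delta_n\le h+\sqrt{k/n}+2F(-L)=O(n^{-a})$, where $a=1/(4\gamma)$. For small $u$ we also have $g(u)/\sqrt u\le u^{(1-a)/2}$. By (2.1), $u_n$ is at least a constant times $n^{-(1-2a)/(1-a)}$. So $nu_n\to\infty$, and
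$$\delta_ng(u_n)/u_n=(nu_n)^{-1/2}\to0.$$

By symmetry take $t<0$, and put $v=1/|t|$ and $x=x_n(t)=F^{-1}(u_nv)$. For large $n$,
$$F^{-1}(2u_nv)-x\ge u_nv/g(2u_nv)>K\delta_n.$$
Thus $|F(x+y)-u_nv|\le K\delta_ng(2u_nv)=o(u_n)$. So $f(x+y)=g(u_n(v+o(1)))$ uniformly, and the claim follows. □

**LEMMA 4.4.** *Assume* (R). *Given $\varepsilon,\beta>0$, there is $r>0$ such that, for large $n$, the following has probability at least $1-\beta$. For all $(\theta,\delta)$ with $\delta-|\theta|\ge\varepsilon\delta_n$, every pair with an endpoint in $[x_n(-r),x_n(r)]$ has negative value.*

**PROOF.** Put $v(x)=\min\{F(x),1-F(x)\}/u_n$ and
$$\xi_n=\sup_x\frac{|F_n(x)-F(x)|}{s_n(1\vee v(x))^{2/3}}.$$
Doob's inequality for the martingale $(F_n-F)/(1-F)$ gives $E\sup_{F(x)\le u}(F_n-F)^2(x)\le8u/n$ for $u\le\frac12$. The right tail is symmetric. Summing over dyadic ranges of $v$ shows that $E\xi_n^2$ is bounded.

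Suppose $v=v(x)\ge1$, and let $I$ be an interval of length $\varepsilon\delta_n$ with an endpoint at $x$. If $v(\cdot)\ge v/2$ throughout $I$, then (4.6) gives
$$P(I)\ge\varepsilon\delta_ng(u_nv/2)\ge c's_nv^{3/4},$$
where $c'\in(0,\frac12]$ depends only on $\varepsilon$ and $f$. Otherwise $P(I)\ge u_nv/2$, which gives the same bound once $nu_n\ge1$.

Now $p(x)=(F_n-F)(x)-P[x,x+\delta-\theta]$ and $-q(x)=-(F_n-F)(x)-P[x-\delta-\theta,x]$. For every $x$, both are therefore at most
$$s_n\{\xi_n(1\vee v)^{2/3}-c'v^{3/4}1_{\{v\ge1\}}\}.$$
If $\xi_n$ is below a fixed constant, the braces are bounded above and tend to $-\infty$ as $v\to\infty$. Since $v\ge1/r$ on $[x_n(-r),x_n(r)]$, the lemma follows. □

**LEMMA 4.5.** *Let $\gamma\ge1$. Statements* (i)–(iii) *hold almost surely.*

(i) *For each $\varepsilon>0$ there is a random $r_0>0$ such that $V_m(\tau)=V_{m,r}(\tau)<\infty$ whenever $|\tau|\le1-\varepsilon$, $r\le r_0$ and $m\ge1$.*

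(ii) *The limit $V$ exists and $|V-V_m+V_m(0)|\le6m^{-\gamma}$ on $(-1,1)$. It is convex and tends to $\infty$ at $\pm1$.*

(iii) *The function $V$ has a unique minimizer $T$.*

(iv) *The law of $T$ is symmetric and equivalent to Lebesgue measure on $(-1,1)$.*

**PROOF.** (i) The variable $\xi=\sup_t|Z(t)|/(1\vee|t|^{-2/3})$ is finite. For $|\tau|\le1-\varepsilon$,
$$\max\{p_\tau(t),-q_\tau(t)\}\le\xi(1\vee|t|^{-2/3})-\varepsilon|t|^{-\gamma}.\tag{4.7}$$
The right side is bounded above and tends to $-\infty$ as $t\to0$. So pairs with an endpoint near $0$ can be discarded. On $\{r\le|t|\le m\}$ only boundedly many pairs matter, as was noted before (4.5).

(ii) For $m'>m$, cut $V_{m'}$ at $\pm m$. By (4.1), the cost lies in $[0,4m^{-\gamma}]$. A system in $[m,m']$ or in $[-m',-m]$ has slope $\sum\{w(b_i)-w(a_i)\}$ in $\tau$. By monotonicity of $w$, this is at most $m^{-\gamma}$ in absolute value. Thus $V_{m'}-V_{m'}(0)$ is within $6m^{-\gamma}$ of $V_m-V_m(0)$. Existence, the bound and convexity follow.

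For $0<|b|\le1$, the pair $(-1,b)$ gives $\liminf_{\tau\uparrow1}V_1(\tau)\ge Z(b)-Z(-1)-2$. Since $Z$ is unbounded above near $0$, $V(\tau)\to\infty$ as $\tau\uparrow1$. The other end is symmetric.

(iii) We show that a flat piece of $V$ would force an exact relation among the locations of Brownian extrema.

A *word* is a finite nondecreasing sequence of points, called letters, labelled alternately $a$ and $b$. Its value is the sum of $p_\tau$ over its $b$'s minus the sum of $q_\tau$ over its $a$'s. Fix integers $m'>m$. A system in $\{0<|t|\le m'\}$ consists of an inner word in $\{0<|t|\le m\}$ and two outer words. Let $\sigma\in\{0,1\}^2$ record the parities of the lengths of the outer words. Given $\sigma$, the inner word is constrained only in its first label and the parity of its length. Hence
$$V_{m'}=\max_\sigma(\Psi^\sigma+\Omega_{m'}^\sigma),$$
where $\Psi^\sigma$ and $\Omega_{m'}^\sigma$ are the suprema of the inner and outer values. The functions $\Omega_{m'}^\sigma$ are convex. They are measurable with respect to the $\sigma$-field $\mathcal F_m$ generated by $\{W(v):|v|\le1/m\}$.

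Put $B_m=\sup_{|t|\ge m}|Z(t)|+2m^{-\gamma}$, so that $B_m\to0$. Adding a letter with $|t|\ge m$ changes a value by at most $B_m$. Thus $|\Omega_{m'}^\sigma-\Omega_{m'}^{00}|\le2B_m$. As in (ii), $|\Omega_{m'}^{00}(\tau)-\Omega_{m'}^{00}(0)|\le2m^{-\gamma}$. It follows that
$$\Omega^\sigma=\limsup_{m'\to\infty}\{\Omega_{m'}^\sigma-\Omega_{m'}^{00}(0)\}$$
is finite, convex and $\mathcal F_m$-measurable, and that
$$\max_\sigma(\Psi^\sigma+\Omega^\sigma)=V+\text{a quantity not depending on }\tau.\tag{4.8}$$

The supremum $\Psi^\sigma(\tau)$ is attained. Indeed, by (4.7), a word with a letter close to $0$ is improved by deleting that letter and a neighbor, or by moving it to $m$ if it is the only letter. Among the remaining words, one with two sufficiently close adjacent letters is improved by deleting both. This leaves words of bounded length in a compact set. The letters of a maximizing word are distinct. Those with $|t|<m$ are therefore local maxima of $p_\tau$ or local minima of $q_\tau$.

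For large $m$ there is at least one such letter. By the law of the iterated logarithm, $q_\tau(a)<0$ for some $a>0$, while $p_\tau(b)\to0$ as $b\to\infty$. So the nondecreasing sequence $V_m(\tau)$ is eventually positive, and eventually exceeds $4B_m$. Adding letters at $\pm m$ gives $\Psi^\sigma(\tau)\ge V_m(\tau)-2B_m>2B_m$. Letters at $\pm m$ alone cannot achieve this value.

Suppose now that $V$ is constant near some rational $\tau$. Take $m$ large, take $\sigma$ attaining the maximum in (4.8) at $\tau$, and take a maximizing inner word $(z_i)$. The value of this word plus $\Omega^\sigma$ is a convex function with a local maximum at $\tau$. Its right derivative there vanishes, so
$$\sum_i\pm w(z_i)=-(\Omega^\sigma)'_+(\tau).\tag{4.9}$$

Enclose the letters with $|z_i|<m$ in disjoint closed intervals of $\{0<|t|<m\}$ with rational endpoints, on which they are the extrema. For *fixed* $\tau,m,\sigma$, intervals and labels, the locations of these extrema are almost surely unique and have no atoms. This is classical for Brownian motion, and the smooth drift is removed by the Cameron–Martin theorem. Each location depends only on the increments of $W$ over the corresponding interval. The locations are therefore independent of one another and of $\mathcal F_m$.

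The function $w$ is injective on each interval, and letters at $\pm m$ contribute one of finitely many constants. So (4.9) has probability zero. There are only countably many choices, and (iii) follows.

(iv) Replacing $W(v)$ by $-W(-v)$ turns $V(\tau)$ into $V(-\tau)$. This proves symmetry.

For real $h$, let $T^{(r)}$ be the minimizer computed from $W(v)+h\min(|v|,1/r)^\gamma$. By the Cameron–Martin theorem its law is equivalent to that of $T$. The perturbation replaces $\tau$ by $\tau+h$ where $|t|\ge r$, and by a number between $\tau$ and $\tau+h$ where $|t|<r$. If $\tau$ and $\tau+h$ both lie in $[-1+\varepsilon,1-\varepsilon]$, then (4.7) remains valid with the same $\xi$. So for $r\le r_0$ the perturbed $V_m(\tau)$ equals $V_m(\tau+h)$, for every $m$. By convexity, on $\{|T-h|<1\}$ we have $T^{(r)}=T-h$ for all small $r$.

Taking $r=1/j$, we conclude that for Borel $N\subset(-1,1)$,
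$$\Pr\{T\in N\}=0\quad\Longrightarrow\quad\Pr\{T-h\in N\}=0\text{ for all }h.\tag{4.10}$$
Integrating over $h$ shows that such an $N$ is Lebesgue null. Conversely, let $N\subset[-1+\varepsilon,1-\varepsilon]$ be Lebesgue null. Fubini's theorem gives an $h$ with $|h|<\varepsilon$ and $\Pr\{T\in N+h\}=0$. Applying (4.10) to $N+h$, with shift $-h$, gives $\Pr\{T\in N\}=0$. □

**PROOF OF THEOREM 3.** Since $\mu(P_n,P)/\delta_n\to1$, it suffices to find the size of $\mu(P_n,P)$. We apply Lemma 4.6 with $M$ large and fixed. In each application $\sqrt n\,\delta\to\infty$, so its condition on $\kappa_n$ holds w.h.p. and $e_n=o_P(\delta)$.

In the normal, logistic and Laplace cases, define $L$ by $f(L)=n^{-1/2}$. Then $L\sim(\log n)^{1/2}$ in the first case and $L\sim\frac12\log n$ in the others. In all three, $F(-L)=O(n^{-1/2})$. Take $\delta=\lambda(L/2n)^{1/2}$. Since $\delta L\to0$, we have $c(x)\sim2n\delta f(x)$ uniformly on $[M,L]$. Thus $c(L)\to\infty$ and
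$$I\sim L/(2n\delta)=\delta/\lambda^2.$$
As $M$ is arbitrary, $D_n(0,\delta)/\delta\to\lambda^{-2}$ in probability. Taking $\lambda$ on either side of $1$ gives $\delta_n\sim(L/2n)^{1/2}$, as required.

For $t_\nu$, put $\rho_n=n^{-\nu/(2\nu+1)}$ and $L=n\rho_n^2=\rho_n^{-1/\nu}$. Then $F(-L)\asymp\rho_n$ and $n\rho_nf(L)\asymp1$. Take $\delta=K\rho_n$. Since $c(x)\ge n\delta f(x)$ on $[M,L]$, we have $I\le\rho_n/K$. For large $M$ and $K$, the lemma gives $D_n(0,\delta)<\delta$ w.h.p.

Next take $\delta=\rho_n/K$, and let $A$ be the set of observations exceeding $L$. Then $P_n(A)/F(-L)\to1$ in probability. For large $K$,
$$P(A^\delta)\le2n\delta f(L-\delta)P_n(A)\le\tfrac12P_n(A).$$
Increasing $K$ if necessary, (4.2) gives $D_n(0,\delta)>\delta$ w.h.p. Hence $\delta_n\asymp\rho_n$. □

**LEMMA 4.6.** *Let $f$ be continuous, even, nonincreasing on $[0,\infty)$ and positive on $(-L,L)$. Let $0<\delta<M<L$, and put*
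$$c(x)=nP[x-\delta,x+\delta],\qquad I=\int_M^L\frac{f(x)}{c(x)}\,dx .$$
*There is a random $e_n\ge0$ with $Ee_n\le5n^{-1/2}$ such that, whenever $\kappa_n\le2\delta f(M+\delta)$,*
$$\frac{I}{1+1/(2c(L))}-4\delta f(M-\delta)-e_n\le D_n(0,\delta)\le I+12\delta f(M-\delta)+2F(-L)+e_n .$$

**PROOF.** Let $N$ be the counting function of a Poisson process with intensity $nf$. In this proof put $p=N-nF(\cdot+\delta)$ and $q=N-nF(\cdot-\delta)$, so that $q-p=c$. For $-L\le x\le-M$ define
$$U(x)=\Gamma(p,q;[-L,x]),\qquad Y(x)=q(x)-U(x)+\sup_{-L\le a\le x}\{U(a)-q(a)\}.$$
Separating off the last pair of a system gives
$$U(x)=0\vee\sup_{-L\le a\le b\le x}\{U(a)-q(a)+p(b)\}.$$
Consequently $Y(-L)=0$ and $0\le Y\le c$. Between Poisson points, $p$ and $q$ are nonincreasing. So $U$ is constant there, and $Y$ decreases at rate $nf(x-\delta)$ until it reaches $0$. At a point, $U$ jumps by $j=(Y(x-)+1-c(x))^+\in[0,1]$, and $Y$ jumps by $1-j$. Thus $Y$ is a path reflected in a moving interval, as in Burdzy, Kang and Ramanan (2009).

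At a point, $Y^2/c$ jumps by $(2Y(x-)+1)/c-j(2+j/c)$. The compensation formula on $[-L,-M]$ gives
$$E\sum j\Big(2+\frac jc\Big)=nI+E\int\Big[\frac{2Y}{c}\,n\{f(x)-f(x-\delta)\}-\frac{Y^2}{c^2}\,c'\Big]dx-E\frac{Y(-M)^2}{c(-M)}.$$
Here $f$ and $c$ are nondecreasing, and $c(-M)\le2n\delta f(M-\delta)$. So the right side is within $4n\delta f(M-\delta)$ of $nI$. Since $U(-M)=\sum j$,
$$\frac{I}{2+1/c(L)}-2\delta f(M-\delta)\le\frac{EU(-M)}n\le\frac I2+2\delta f(M-\delta).$$

Couple the Poisson process with the sample by adding or removing $|N(\infty)-n|$ points. Then $U(-M)/n$ and $D_n(0,\delta;[-L,-M])$ differ in mean by at most $n^{-1/2}$. The latter has variance at most $1/n$. The same estimates hold for $[M,L]$, by symmetry.

Finally, cut the line at $\pm M$ and $\pm L$. By (4.1) the cost lies in $[0,8\delta f(M-\delta)]$. The middle piece contributes $0$ under the condition on $\kappa_n$. The two outer pieces contribute between $0$ and $P_n\{|x|\ge L\}$, which has mean $2F(-L)$ and variance at most $1/n$. Adding the five pieces proves the lemma. □

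**PROOF OF THEOREM 4.** Both samples are i.i.d. $P$. Apply Theorem 2 to the smallest and largest solutions for each of them. Given $\beta>0$, there is $\varepsilon>0$ such that, for large $n$, the following has probability at least $1-\beta$: both minimum distances exceed $(1-\varepsilon)\delta_n$, and all solutions for both samples lie in $\{|\theta|\le(1-2\varepsilon)\delta_n\}$.

For each fixed $r$, eventually $C_n\subset[x_n(-r),x_n(r)]$. By Lemma 4.4, w.h.p. both samples satisfy
$$D_n(\theta,\delta)=D_n(\theta,\delta;\mathbb R\setminus C_n)\qquad\text{for }|\theta|\le(1-2\varepsilon)\delta_n,\ \delta\ge(1-\varepsilon)\delta_n.$$
The right side is the same for the two samples, because their distribution functions agree off $C_n$. On the intersection of these events, the two distance functions agree on a set containing all the minimizers of both. As $\beta$ is arbitrary, the theorem follows. □

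**PROOF OF THEOREM 5.** Let the support be $[-L,L]$, and choose $M\in(0,L)$ with $f(M)<1/24$. Take $\delta=K/\sqrt n$ in Lemma 4.6. For large $K$, its condition on $\kappa_n$ eventually holds with probability near one. Also $I\le L/(n\delta)$. On that event, for large $n$,
$$D_n(0,\delta)\le\frac{L}{K\sqrt n}+\frac\delta2+e_n.$$
The right side is less than $\delta$ with probability near one when $K$ is large. So $\hat\delta_n\le\mu(P_n,P)=O_P(n^{-1/2})$. Inequality (4.4) uses only symmetry, and it now gives $\hat\theta_n=O_P(n^{-1/2})$. □
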